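# An Equivalence between Contextual Bandit Regret and Regression with Priced Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Zhang and Zhang (2022) showed that, under Gaussian-type contexts, a linear contextual bandit algorithm with low regret contains an accurate estimator. We identify the estimation problem that is equivalent to regret minimization under an arbitrary context distribution. It is a regression problem in which each arm has a known price, paid for every sample of that arm, and errors smaller than the price are forgiven. For every context distribution, every symmetric convex parameter set and every horizon $T$, minimax regret and the minimax value of this problem agree up to a factor $K\,\mathrm{polylog}(T)$, where $K$ is the number of arms. The factor does not depend on the dimension. Both directions are black-box reductions, and both preserve privacy constraints. We show that a polynomial factor in $K$ is unavoidable and that the estimator must be allowed to sample adaptively. For intersections of ellipsoids, the equivalence gives an explicit formula for the minimax regret.

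## 1. Introduction

Contextual bandit algorithms are usually built from regression. He et al. (2022) asked whether this is forced: must a learner that finds good actions also learn the reward function? They answered yes when the differences between contexts are normal, truncated normal, or certain mixtures of these. They left the general relation between the two tasks open.

For general contexts, ordinary estimation error cannot be the whole answer. An informative arm may be expensive to pull, and an error on a clearly bad arm may be harmless. Both effects are governed by the gaps between arms, which depend on the unknown parameter.

We show that this dependence can be removed. Fix a *known* vector $g$ in the parameter set. Charge an estimator the gap under $g$ for each arm that it samples, and forgive its error on each arm up to the same gap. The unknown parameter ranges over the whole parameter set and need not be related to $g$. The estimator earns no rewards, and its loss is a fixed convex function of its error. We call this *priced regression* and write $P_{[T]}$ for its minimax value under the worst $g$. Our main theorem compares it with the minimax regret $R_{[T]}$:

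$$
\frac{P_{[T]}}{CK\log^9(2T)}-1\;\le\;R_{[T]}\;\le\;C\log(2T)\,P_{[T]}+4 .
$$

This holds separately for each context distribution and each symmetric convex parameter set. It needs no margin, diversity or entropy condition.

The left inequality is the main contribution. For general contexts, a single policy does not determine the parameter. We therefore run the bandit algorithm on several shifted reward streams and treat its policies as approximate subgradients of the estimation loss. The difficulty is to converge with $K\,\mathrm{polylog}(T)$ runs in any dimension while keeping every run cheap.

### 1.1. Related Work

**From Regression to Bandits.** Foster & Rakhlin (2020) and Simchi-Levi & Xu (2022) bound regret by square-loss regression error. These bounds are optimal in the worst case over problems of a given complexity, but need not be for a given class and context distribution. Under privacy, Li et al. (2024) and Chen et al. (2025) use absolute-error guarantees for linear models.

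**From Decisions to Regression.** The closest work is He et al. (2022). Their reduction loses only a constant and allows non-convex parameter sets, so ours does not subsume it. It relies on the rotational symmetry of normal vectors. Langford & Zadrozny (2005) recover probabilities from classifiers at shifted thresholds. Golowich et al. (2024) and Rohatgi & Foster (2025) reduce regression to reinforcement learning in specially constructed environments. We keep the contexts, arms and parameter set unchanged.

**General Complexity Measures.** The decision-estimation coefficient gives upper and lower bounds for general model classes (Foster et al., 2021; 2023; Chen & Rakhlin, 2025). These bounds are separated by an estimation term, such as the log-cardinality of the class, which grows with the dimension. For offline bandits without contexts, a recent preprint removes this separation for convex classes up to a factor $\log K$ (arXiv:2612.44285).

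**Gaps as Prices.** Gaps serve as both costs and accuracy requirements in the asymptotic programs of Graves & Lai (1997), Lattimore & Szepesvári (2017) and Hao et al. (2020). Our definition borrows this idea. Those programs fix an instance and let $T\to\infty$. Hao et al. note that this limit hides the context probabilities.

### 1.2. Comparison

| Work | Contexts | Reward class | Result |
|---|---|---|---|
| He et al. (2022) | Gaussian-type | linear, any parameter set | lower bound by angular estimation error |
| Simchi-Levi & Xu (2022) | arbitrary | arbitrary | upper bound by square-loss error |
| Foster et al. (2023) | arbitrary | arbitrary | two-sided, up to the complexity of the class |
| Hao et al. (2020) | finite support | linear | two-sided for a fixed instance, $T\to\infty$ |
| This paper | arbitrary | symmetric convex | two-sided for every $T$, up to $K\,\mathrm{polylog}(T)$ |

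*Table 1. Comparison*

## 2. A Generic Formulation

Let $\Theta\subset\mathbb R^d$ be compact and convex, with $\Theta=-\Theta$. Contexts $X=(x_1,\dots,x_K)$ are drawn independently from a distribution $F$. We assume $|x_a^\top\theta|\le1$ for all $\theta\in\Theta$ and all arms in the support of $F$. Both $\Theta$ and $F$ are known.

In period $t$, the learner uses its history to announce a policy $\pi_t$, which maps contexts to distributions over arms. It then sees $X_t$, draws $a_t\sim\pi_t(X_t,\cdot)$, and observes
$$y_t=x_{ta_t}^\top\theta^*+\xi_t .$$
Here $\theta^*\in\Theta$ is unknown, and the $\xi_t$ are independent $\mathcal N(0,\tau^2)$ variables with known $\tau>0$.

**Regret.** The gap of arm $a$ under $\theta$ is $\Delta_\theta(X,a)=\max_b x_b^\top\theta-x_a^\top\theta$. The minimax regret is
$$R_{[T]}=\inf\ \sup_{\theta^*\in\Theta}E\sum_{t=1}^T\Delta_{\theta^*}(X_t,a_t),$$
where the infimum is over algorithms.

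**Priced Regression.** For $g\in\Theta$, let $a_g(X)$ be the first arm that is optimal under $g$, and put $z_a=x_a-x_{a_g(X)}$. Define
$$L_g(v)=E_X\max_a\big\{|z_a^\top v|-\Delta_g(X,a)\big\}.$$
This loss is convex, even and nonnegative, with $L_g(0)=0$. It satisfies $L_{cg}(cv)=cL_g(v)$ for $c>0$.

An estimator knows $g$, samples for $n$ periods as above, and outputs $\hat\theta\in\Theta$. Set
$$P_n(g)=\inf\ \sup_{\theta^*\in\Theta}E\Big[\sum_{t=1}^n\Delta_g(X_t,a_t)+nL_g(\hat\theta-\theta^*)\Big],\qquad P_{[T]}=\max_{n\le T}\ \sup_{g\in\Theta}P_n(g),$$
where the infimum is over estimators.

**Notation.** Throughout, $m=\lceil\log_2(2T)\rceil$, and $C,c$ denote positive absolute constants. For functions of $(X,a)$, write $\langle f,f'\rangle=E_X\sum_af(X,a)f'(X,a)$. We often suppress $X$.

## 3. A Generic Equivalence

**Theorem 3.1.** *For every $\Theta$, $F$, $\tau$ and $T$,*
$$P_{[T]}\le CKm^9\,(R_{[T]}+1)\qquad\text{and}\qquad R_{[T]}\le32\,m\,P_{[T]}+4 .$$

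At $g=0$, samples are free and no error is forgiven. The first inequality then says that, for every context distribution, regret dominates the absolute error of estimating all differences between arms. The other values of $g$ account for the cost of exploration. The second inequality says that there is no further obstacle to low regret.

We describe the two reductions in Sections 3.1 and 3.2 and examine the factor $K$ in Section 3.3. All proofs are in the Appendix.

### 3.1. From Algorithms to Estimators

Fix $g\in\Theta$ and a bandit algorithm whose regret over $T$ periods is at most $R$ on all of $\Theta$, where $R\ge1$. Write $\Delta=\Delta_g$, and identify a vector $e$ with the function $e(X,a)=z_a^\top e$. For integers $0\le i\le k\le\log_2T$, put
$$\phi_i(e)=\max_a\Big\{e(a)-\frac im\Delta(a)\Big\}\ge0,\qquad \Phi_k(e)=\sum_{i=0}^k\sum_{\sigma=\pm1}2^i\,E_X\phi_i(\sigma e).$$
The potential $\Phi_k$ is convex and vanishes at $0$. Since $\phi_i$ is nonincreasing in $i$ and $k\le m$,
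$$2^kL_g\le\Phi_k\quad(k\ge0),\qquad \Phi_k\le3\Phi_{k-1}\quad(k\ge1).\tag{1}$$

A *probe* at $s\in\Theta$ consists of one run for each $i\le k$ and $\sigma=\pm1$. The run starts a fresh copy of the algorithm, follows it for $2^i$ periods, and feeds it the rewards
$$\frac13\Big[\frac im\,x_{ta_t}^\top g+\sigma\big(y_t-x_{ta_t}^\top s\big)\Big]+\xi_t',\qquad \xi_t'\sim\mathcal N(0,8\tau^2/9).\tag{2}$$
Let $q_{i\sigma}$ be the sum of the $2^i$ policies announced in this run. The probe returns $\zeta=\sum_{i,\sigma}\sigma q_{i\sigma}$. It takes fewer than $2^{k+2}$ periods.

**Lemma 3.2.** *Let $e=\theta^*-s$. There is a random variable $\delta\ge0$, with mean at most $6mR$ given the history before the probe, such that*
$$\Phi_k(e)\le\Phi_k(e')+\langle\zeta,e-e'\rangle+\delta\qquad\text{for all }e' .$$

Thus a probe returns an approximate subgradient. The levels in $\Phi_k$ serve to control its price: accuracy at level $i-1$ keeps the run at level $i$ away from expensive arms. This remains true when the probe point moves by a fraction of order $1/m$, which gives the following contraction.

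**Lemma 3.3.** *Let $\alpha=1/(400m)$, $J=400^2Km^2$ and $B\ge4$. There is a rule, called a step, that starts from $s\in\Theta$, makes $J$ probes at points of $\Theta$, and returns $s^+\in\Theta$. Let $\bar\delta$ be the average of the variables $\delta$ of these probes. If $\Phi_k(\theta^*-s)\le B$, then*
$$\Phi_k(\theta^*-s^+)\le(1-\alpha)\,\Phi_k(\theta^*-s)+\alpha B/8+2\bar\delta,$$
*and the policies announced during the step satisfy*
$$\sum_t\langle\pi_t,\Delta\rangle\le J(6mB+2m\bar\delta).$$

The estimator makes $O(m)$ steps for each $k=1,2,\dots$ in turn.

### 3.2. From Estimators to Algorithms

Start with $g_0=0$. In epoch $j=0,1,\dots$, run a near-optimal estimator for $P_{2^j}(g_j/8)$, and call its output $g_{j+1}$. As in Simchi-Levi & Xu (2022), the analysis keeps estimated and true gaps comparable. Define
$$b_j(X)=\max_a\Big\{|\Delta_{g_j}(X,a)-\Delta_{\theta^*}(X,a)|-\tfrac12\Delta_{\theta^*}(X,a)\Big\}\ge0 .$$

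**Lemma 3.4.** $E_Xb_{j+1}\le\frac14E_Xb_j+2L_{g_j/8}(g_{j+1}-\theta^*)$.

### 3.3. The Number of Arms

**Proposition 3.5.** *For infinitely many $K$, there are $\Theta$, $F$, $\tau$ and $T\le K^2$ such that*
$$P_T(0)\ge T/8\qquad\text{and}\qquad R_{[T]}\le K^{-1/11}\,T .$$

So the factor $K$ in Theorem 3.1 cannot be replaced by a power of $\log K$. With many arms, a learner can have vanishing average regret while every estimator has constant error.

## 4. Applications of the Generic Equivalence

### 4.1. Intersections of Ellipsoids

Let $\tau=1$ and $\Theta=\{\theta:\theta^\top Q_i\theta\le1,\ i\le M\}$, where $Q_i\succeq0$ and $\sum_iQ_i\succ0$. This covers Euclidean balls, finite-rank kernel balls, cubes, and Lipschitz classes on finite metric spaces. Linear estimators are known to be nearly minimax on such sets (Juditsky & Nemirovski, 2018), and we adapt that argument to priced regression.

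For a policy $p$ and matrices $\Lambda,V\succeq0$, define
$$\Sigma_p=E_X\sum_ap(X,a)\,x_ax_a^\top,\qquad \Gamma(\Lambda,V)=\Lambda^{1/2}\big(I+\Lambda^{1/2}V\Lambda^{1/2}\big)^{-1}\Lambda^{1/2}.$$
Let $\mathcal C=\{\Lambda\succeq0:\operatorname{tr}(Q_i\Lambda)\le1,\ i\le M\}$ and
$$D_T=T\sup_{g\in\Theta}\inf_p\sup_{\Lambda\in\mathcal C}E_X\sum_a\Big[p(a)\Delta_g(a)+\sqrt{\Delta_g(a)^2+z_a^\top\Gamma(\Lambda,T\Sigma_p)z_a}-\Delta_g(a)\Big].$$
For each $g$, this is a convex-concave program with no interaction.

**Proposition 4.1.** *For every $F$ and $T$,*
$$\frac{D_T}{CK^2m^{10}\log(2MT)}-1\le R_{[T]}\le128\,m\,D_T+4 .$$

### 4.2. The Sparse Problem

Call an estimator *non-adaptive* if its choice of arms ignores the observed rewards. Such estimators suffice in Section 4.1. They do not suffice under an $\ell_1$ constraint, even with three arms.

**Proposition 4.2.** *For infinitely many $T$, there is a problem with $K=3$, $\tau=1$, and $\Theta$ the product of an interval and an $\ell_1$ ball, that has the following property. For some $g\in\Theta$, every non-adaptive estimator for $P_T(g)$ has worst-case value at least $T^{1/34}(R_{[T]}+1)$.*

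### 4.3. Privacy Constraints

A procedure is *centrally private* if its announced policies and output together are differentially private in the record of any one period. For a bandit algorithm, this implies joint differential privacy. A procedure is *locally private* if it learns about each record only through one private message, whose channel may depend on earlier messages.

**Proposition 4.3.** *Theorem 3.1 remains true when both $R_{[T]}$ and $P_{[T]}$ are restricted to centrally private procedures, or both to locally private procedures, with the same privacy parameters.*

### 4.4. Other Feedback and Nonparametric Classes

**Proposition 4.4.** *Theorem 3.1 remains true in each of the following settings.*

1. *The learner observes $\Psi(X_t,a_t)^\top\theta^*+\xi_t$ in place of the reward, where $\Psi$ is a known matrix-valued map and $\xi_t\sim\mathcal N(0,\tau^2I)$.*
2. *The mean rewards range over any closed, convex, symmetric class of $[-1,1]^K$-valued functions in a separable space $L^2(F;\mathbb R^K)$.*

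The first setting includes feedback graphs and linear partial monitoring. The second includes bounded Hölder, Besov, total-variation and kernel balls.

## 5. Conclusion

For symmetric convex classes and few arms, regret minimization is equivalent to estimating the differences between arms at known prices and tolerances. With many arms, the two tasks can differ polynomially.

Several questions remain. Our reduction from algorithms to estimators uses the context distribution, and we make no claim about its running time. The correct power of $K$ lies between $1/11$ and $1$, and we have not optimized the logarithms. We do not know an analogue for general asymmetric or non-convex classes.

## A. Appendix

We begin with an online learning lemma. An error is split into a part $\Delta u$ within the tolerance and a remainder $v$. We use diagonal AdaGrad (Duchi et al., 2011) on the first part and $L^p$ mirror descent (Nemirovski & Yudin, 1983) on the second.

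**Lemma A.1.** *Let $\epsilon\ge4\cdot2^{-m}$ and $G>0$. Let $W$ be a closed convex set of pairs $(u,v)$ in $L^2(F;\mathbb R^K)^2$ that contains $(0,0)$. Suppose that all its elements satisfy*
$$|u|\le1,\qquad|v|\le4,\qquad E_X\max_a|v(a)|\le\epsilon .\tag{3}$$
*There is a rule that chooses $(u_j,v_j)\in W$ from $\zeta_1,\dots,\zeta_{j-1}$ and has the following guarantee. If $\sum_a|\zeta_j(a)|\le G$ pointwise for all $j$, then for every $(u,v)\in W$,*
$$\sum_{j=1}^J\langle\zeta_j,h-h_j\rangle\le3\langle\Delta,S_J\rangle+2\epsilon G\sqrt{KJm}.$$
*Here $h=\Delta u+v$, $h_j=\Delta u_j+v_j$, and $S_j=(\sum_{l\le j}\zeta_l^2)^{1/2}$ pointwise.*

*Proof.* Let $p=1+1/m$ and $\|v\|=(E_X\|v(X,\cdot)\|_2^p)^{1/p}$. By (3),
$$\|v\|\le\sqrt K\,(4^{p-1}\epsilon)^{1/p}=\sqrt K\,\epsilon\,(4/\epsilon)^{1/(m+1)}\le2\sqrt K\epsilon .$$

For $1<p\le2$, every $L^p$ norm satisfies
$$\|v+v'\|^2+\|v-v'\|^2\ge2\|v\|^2+2(p-1)\|v'\|^2$$
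(Ball et al., 1994). So does our norm, because pairing $v(X,\cdot)$ with an independent standard normal vector embeds it in a scalar $L^p$ space, isometrically up to scale. Hence $\psi(v)=\frac\kappa2\|v\|^2$ is $\kappa/m$-strongly convex for any $\kappa>0$. The dual norm of each $\zeta_j$ is at most $G$.

Let $\mathcal D_j$ be the Bregman divergence of $(u,v)\mapsto\frac12\langle\Delta S_j,u^2\rangle+\psi(v)$, with $S_0=0$. Write $w=(u,v)$ and start from $w_1=0$. Let $w_{j+1}$ minimize
$$\mathcal D_j(w,w_j)-\langle\zeta_j,\Delta u+v\rangle$$
over $W$. A minimizer exists by weak compactness, and we take the one of least $L^2$ norm. First-order optimality gives, for each $w\in W$,
$$\langle\zeta_j,h-h_{j+1}\rangle\le \mathcal D_j(w,w_j)-\mathcal D_j(w,w_{j+1})-\mathcal D_j(w_{j+1},w_j).$$
Young's inequality gives, with $0/0=0$,
$$\langle\zeta_j,h_{j+1}-h_j\rangle-\mathcal D_j(w_{j+1},w_j)\le\tfrac12\langle\Delta,\zeta_j^2/S_j\rangle+\frac{mG^2}{2\kappa}.$$

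Add these two inequalities and sum over $j$, using
$$\sum_j\zeta_j^2/S_j\le2S_J,\qquad \mathcal D_j(w,w_j)-\mathcal D_{j-1}(w,w_j)\le2\langle\Delta,S_j-S_{j-1}\rangle,\qquad \mathcal D_0(w,w_1)\le2\kappa K\epsilon^2 .$$
The total is at most $3\langle\Delta,S_J\rangle+2\kappa K\epsilon^2+JmG^2/(2\kappa)$. Optimizing $\kappa$ proves the lemma. □

*Proof of Lemma 3.2.* The rewards (2) have noise variance $\tau^2$ and parameter $\frac13(\frac img+\sigma\theta^*-\sigma s)$. This parameter is an average of three points of $\Theta$, so it lies in $\Theta$. Under it, the gap of arm $a$ is $r_{i\sigma}(a)/3$, where
$$r_{i\sigma}(a)=\phi_i(\sigma e)-\sigma e(a)+\frac im\Delta(a)\ge0 .\tag{4}$$
Since $2^i\le T$, the regret guarantee gives $E\langle q_{i\sigma},r_{i\sigma}\rangle\le3R$. Put $\delta=\sum_{i,\sigma}\langle q_{i\sigma},r_{i\sigma}\rangle$. There are at most $2m$ terms, so $E\delta\le6mR$.

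We have $q_{i\sigma}\ge0$ and $\sum_aq_{i\sigma}(a)=2^i$. Therefore
$$\Phi_k(e')\ge\sum_{i,\sigma}\Big\langle q_{i\sigma},\sigma e'-\frac im\Delta\Big\rangle=\Phi_k(e)-\delta+\langle\zeta,e'-e\rangle .\qquad\square$$

The next proof makes small moves under a geometrically weighted potential, in the spirit of box-constrained methods (Cohen et al., 2017).

*Proof of Lemma 3.3.* **The rule.** Put $\epsilon=B2^{-k}$ and $G=2^{k+2}$. Let $W$ consist of the pairs that satisfy (3) and for which $\Delta u+v=s'-s$, as functions of $(X,a)$, for some $s'\in\Theta$. This set is closed and convex, and it contains $0$.

Run the rule of Lemma A.1. When it proposes $h_j=s_j'-s$, probe at $s+\alpha h_j\in\Theta$ and return the result $\zeta_j$ to the rule. Output $s^+=s+\frac\alpha J\sum_jh_j$.

**The comparator.** Let $e=\theta^*-s$ and suppose $\Phi_k(e)\le B$. Then $L_g(e)\le\epsilon$ by (1), and $|e|\le4$. Clipping $e$ to $[-\Delta,\Delta]$ therefore writes $e=\Delta u+v$ with $(u,v)\in W$.

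The error at probe $j$ is $e_j=e-\alpha h_j$. Convexity and Lemma 3.2 with $e'=(1-\alpha)e$ give
$$\Phi_k(\theta^*-s^+)\le\frac1J\sum_j\Phi_k(e_j)\le(1-\alpha)\Phi_k(e)+\bar\delta+\frac\alpha J\sum_j\langle\zeta_j,e-h_j\rangle .\tag{5}$$

**A common bound on the prices.** Attach a superscript $j$ to the quantities of probe $j$. Let $i\ge1$. In (4), use $\phi_i(\sigma e_j)\ge0$, $|h_j|\le\Delta+|v_j|$, and $\sigma e(a)\le\phi_{i-1}(\sigma e)+\frac{i-1}m\Delta(a)$. This gives
$$r^j_{i\sigma}(a)\ge\Big(\frac1m-\alpha\Big)\Delta(a)-\phi_{i-1}(\sigma e)-\alpha|v_j(a)| ,$$
and hence
$$\Delta(a)\le2m\,\phi_{i-1}(\sigma e)+2m\,r^j_{i\sigma}(a)+|v_j(a)|/200 .$$
For $i=0$, use $\Delta\le2$. Multiplying by $q^j_{i\sigma}$ and summing yields
$$\Delta|\zeta_j|\le\Delta\sum_{i,\sigma}q^j_{i\sigma}\le A_j+A_j',\tag{6}$$
where
$$A_j=2\sum_\sigma q^j_{0\sigma}+2m\sum_{i\ge1,\sigma}q^j_{i\sigma}\,\phi_{i-1}(\sigma e),\qquad A_j'=\sum_{i\ge1,\sigma}q^j_{i\sigma}\Big(2m\,r^j_{i\sigma}+\frac{|v_j|}{200}\Big).$$

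The sum $U(X)=\sum_aA_j(X,a)$ does not depend on $j$. Moreover,
$$E_XU\le4+4m\Phi_k(e)\le5mB,\qquad E_X\sum_aA_j'(a)\le2m\delta_j+\frac{G\epsilon}{200}=2m\delta_j+\frac B{50}.$$
Summing (6) over $a$ and $j$ and averaging over $X$ proves the bound on the price.

**The contraction.** By Minkowski's inequality, $\Delta S_J\le(\sum_jA_j^2)^{1/2}+\sum_jA_j'$. By Cauchy–Schwarz,
$$\sum_a\Big(\sum_jA_j(a)^2\Big)^{1/2}\le\sqrt{KJ}\,U .$$
Lemma A.1 now gives
$$\frac1J\sum_j\langle\zeta_j,e-h_j\rangle\le15mB\sqrt{\frac KJ}+6m\bar\delta+\frac{3B}{50}+8B\sqrt{\frac{Km}J}\le\frac B8+6m\bar\delta .$$
Substitute this into (5) and use $6m\alpha\le1$. □

*Proof of Lemma 3.4.* Write $\Delta^*=\Delta_{\theta^*}$, and define $z_a$ relative to $g_j$. Put
$$e(a)=z_a^\top(g_{j+1}-\theta^*),\qquad u=\max_a\{|e(a)|-\Delta_{g_j}(a)/8\}.$$
Then $E_Xu=L_{g_j/8}(g_{j+1}-\theta^*)$. Since $\Delta_{g_j}\le\frac32\Delta^*+b_j$, we have
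$$|e(a)|\le\tfrac3{16}\Delta^*(a)+w,\qquad\text{where }w=b_j/8+u .$$
Also,
$$\Delta_{g_{j+1}}(a)-\Delta^*(a)=\max_b\{e(b)-\Delta^*(b)\}-e(a).$$
The maximum is at most $w$. Evaluating it at an optimal arm shows that it is at least $-w$. Hence $b_{j+1}\le2w=b_j/4+2u$. □

*Proof of Theorem 3.1.* **First inequality.** Take an algorithm with regret at most $R=R_{[T]}+1$. Fix $n\le T$ and $g\in\Theta$. We apply Section 3.1 to $g'=g/3$, with $B=C_1m^3R$ for a large absolute constant $C_1$.

Let $N=1200m$, and let $k^*$ be the largest integer with $3mNJ2^{k^*+3}\le n$. Then
$$n2^{-k^*}\le CKm^4 .$$
If $k^*<1$, always play $a_g$ and output $0$. This has value at most $2n\le CKm^4$. So assume $k^*\ge1$.

A *trial* starts at $s=0$ and makes $N$ steps for each $k=1,\dots,k^*$. It takes at most $n/(3m)$ periods. By Lemma 3.2, the sum of $\bar\delta$ over its steps has mean at most $7200m^3R$. Call the trial *good* if this sum is at most $B/32$. For large $C_1$, Markov's inequality shows that a trial is good with probability at least $0.9$.

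We claim that a good trial ends stage $k$ with $\Phi_k(\theta^*-s)\le B/4$. Initially, $\Phi_0(\theta^*)\le4\le B/4$. If the claim holds for $k-1$, then stage $k$ starts with $\Phi_k\le3B/4$ by (1). By induction on $l$, Lemma 3.3 applies at every step, and after $l$ steps
$$\Phi_k\le(1-\alpha)^l\,\frac{3B}4+\big(1-(1-\alpha)^l\big)\frac B8+\frac B{16}\le B .$$
At $l=N$ we have $(1-\alpha)^l\le e^{-3}$, so the middle expression is below $B/4$. This proves the claim.

A good trial therefore outputs a point $s$ with
$$L_{g'}(\theta^*-s)\le\epsilon^*:=B2^{-k^*}.$$
By Lemma 3.3, its total announced price $\sum_t\langle\pi_t,\Delta_{g'}\rangle$ is at most $C_2Km^8R$, for an absolute constant $C_2$. Abort any trial just before it would exceed this amount. An aborted trial plays $a_g$ for its remaining periods and outputs $0$. Good trials are unaffected.

We now use the standard majority argument (Nemirovski & Yudin, 1983). Run $3m$ independent trials, and play $a_g$ in any unused periods. Choose an output $\hat\theta$ such that $L_{g'}((\hat\theta-s)/2)\le\epsilon^*$ for more than half of the outputs $s$. If there is none, set $\hat\theta=0$.

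By Hoeffding's inequality, more than half of the trials are good with probability at least $1-2^{-m}$. On this event, every good output qualifies, by convexity. Any qualifying $\hat\theta$ satisfies the inequality with some good $s$. Since
$$\frac{\theta^*-\hat\theta}3=\frac13(\theta^*-s)+\frac23\cdot\frac{s-\hat\theta}2,$$
we obtain $L_g(\theta^*-\hat\theta)=3L_{g'}((\theta^*-\hat\theta)/3)\le3\epsilon^*$. Off this event, the loss is at most $4$.

Expected realized prices equal expected announced prices, and $\Delta_g=3\Delta_{g'}$. Thus
$$P_n(g)\le9C_2Km^9R+3nB2^{-k^*}+4n2^{-m}\le CKm^9R .$$

**Second inequality.** Fix $P>P_{[T]}$. Run the algorithm of Section 3.2 with estimators of value at most $P$. We may round their outputs to a countable dense subset of $\Theta$, so selecting the next estimator raises no measurability issue.

Let $B_j=2^jE\,b_j$. Then $B_0\le1$, and Lemma 3.4 gives $B_{j+1}\le B_j/2+4P$. Hence $B_j\le2^{-j}+8P$.

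Since $\Delta_{\theta^*}\le2\Delta_{g_j}+2b_j$, the regret in epoch $j$ is at most
$$16P+2B_j\le32P+2^{1-j}.$$
At most $m$ epochs begin by time $T$, and each has $2^j\le T$. Sum over them and let $P\downarrow P_{[T]}$. □

The next construction first locates the best block of parameters and then learns only that block. This idea appears in Heinrich (2024) and Maiti et al. (2026). We use hashing, as in Cormode & Muthukrishnan (2005), so that polynomially many arms represent exponentially many coordinates.

*Proof of Proposition 3.5.* For a large integer $r$, set
$$\epsilon=r^{-1},\quad G=r^3,\quad Q=r^7,\quad D=r^9,\quad N=2^D,\quad\tau=r^{-2},\quad T=\lfloor r^{12}/(20\log r)\rfloor .$$
Let $\Theta$ be the product of $G$ unit $\ell_1$ balls in $\mathbb R^N$, with blocks $\theta_1,\dots,\theta_G$. A context consists of a uniformly random map $H:[N]\to[Q]$ and independent uniform signs $s\in\{\pm1\}^N$.

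For $l\le G$ and $1\le b\le Q$, arm $(l,b)$ has mean $\sum_{h:H(h)=b}\theta_{lh}$. Arm $(l,0)$ has mean $\epsilon s^\top\theta_l$. So $K=G(Q+1)\le2r^{10}$ and $T\le K^2$.

**Estimation.** Consider the $2^{GD}$ parameters in which every block is a standard basis vector. For any two of them, with probability at least $1-1/Q$, their difference is $+1$ on one arm and $-1$ on another. They are therefore $\frac12$-separated in the seminorm $L_0$.

Under the uniform prior, $T$ observations carry information at most $\frac T2\log(1+\tau^{-2})\le GD/8$. By Fano's inequality, every estimator has loss at least $1/4$ with probability at least $1/2$. Hence $P_T(0)\ge T/8$.

**Regret.** Fix the true parameter $\theta$, and let $M_l=\max\{0,\max_h\theta_{lh}\}$ and $M^*=\max_lM_l$. For an arm $(l,b)$ with $b\ge1$, let $S$ and $S_{\max}$ be the sum and the maximum of $|\theta_{lh}|$ over $H(h)=b$. Call the arm *clean* if $S-S_{\max}\le\epsilon$. We have
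$$(S-S_{\max})^2\le\sum_{h\ne h':\,H(h)=H(h')=b}|\theta_{lh}\theta_{lh'}| ,$$
and the right side has mean at most $Q^{-2}$. So an arm fails to be clean with probability at most $(Q\epsilon)^{-2}$.

A clean arm has mean at most $M_l+\epsilon$. If $M_l>\epsilon$ and a clean arm contains a maximizing coordinate, its mean is at least $M_l-\epsilon$. By a union bound over arms, the optimal expected reward per period is at most $M^*+2\epsilon$.

Use three phases.

1. Pull each arm $(l,1)$ exactly $\lceil4Q\log r\rceil$ times. With probability $1-O(\epsilon)$, all these pulls are clean, all noises are at most $\epsilon$ in size, and a maximizing coordinate of each block is hit. The positive part of the largest observation from block $l$ is then within $2\epsilon$ of $M_l$. Choose the block $\hat l$ for which it is largest.
2. Pull $(\hat l,0)$ for $CDr^2$ periods. With probability $1-O(\epsilon)$, the averages of $s_hy/\epsilon$ estimate all $N$ coordinates of $\theta_{\hat l}$ within $\epsilon$. Let $\hat h$ have the largest estimate.
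3. Play $(\hat l,H(\hat h))$ in every remaining period.

Since $\max_h\theta_{lh}\ge M_l-1/N$, success in the first two phases gives $\theta_{\hat l\hat h}\ge M^*-7\epsilon$. The third phase earns at least $\theta_{\hat l\hat h}-1/Q$ per period in expectation. Thus
$$R_{[T]}\le C(GQ\log r+Dr^2+\epsilon T)\le Cr^{11},$$
which is at most $K^{-1/11}T$ for large $r$. □

*Proof of Proposition 4.1.* By Theorem 3.1, it suffices to prove
$$P_{[T]}\le4D_T\qquad\text{and}\qquad D_T\le CKm\log(2MT)\,(P_{[T]}+1).$$

Write $\rho(t,\Delta)=\sqrt{\Delta^2+t}-\Delta$. It is concave and increasing in $t$, and it vanishes at $t=0$. We use two facts about $\Gamma$. First, completing the square gives
$$z^\top\Gamma(\Lambda,V)z=\min_w\big\{(z-Vw)^\top\Lambda(z-Vw)+w^\top Vw\big\},\tag{7}$$
with the minimum attained at $w=\Gamma(\Lambda,V)z$. So the left side is concave in $\Lambda$.

Second, its square root is convex in $V$. Indeed, unless it vanishes identically, its reciprocal equals
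$$\min\big\{w^\top(I+\Lambda^{1/2}V\Lambda^{1/2})w:\ w^\top\Lambda^{1/2}z=1\big\},$$
which is concave in $V$, and $t\mapsto t^{-1/2}$ is convex and decreasing.

**Upper bound.** Fix $g$, $p$ and $n\le T$, and let $V=n\Sigma_p$. For a matrix $A$, let $f_{A,\Lambda}(z)$ be the expression in braces in (7) at $w=Az$. The function
$$E_X\sum_a\rho\big(f_{A,\Lambda}(z_a),\Delta_{g/2}(a)\big)$$
is continuous, convex in $A$ and concave in $\Lambda$. By Sion's minimax theorem and (7), its value $\inf_A\sup_{\Lambda\in\mathcal C}$ equals
$$\sup_{\Lambda\in\mathcal C}E_X\sum_a\rho\big(z_a^\top\Gamma(\Lambda,V)z_a,\Delta_{g/2}(a)\big).$$

Sample from $p$ and set $\tilde\theta=A^\top\sum_tx_{ta_t}y_t$, for a near-optimal $A$. Note that $\theta^*\theta^{*\top}\in\mathcal C$. Since $E[y_t^2\mid X_t,a_t]\le2$, the mean squared error of $z^\top\tilde\theta$ is at most $2f_{A,\theta^*\theta^{*\top}}(z)$. Using $(|e|-\Delta)_+\le\rho(e^2,\Delta)$ and Jensen's inequality,
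$$E\,L_{g/2}(\tilde\theta-\theta^*)\le2E_X\sum_a\rho\big(f_{A,\theta^*\theta^{*\top}}(z_a),\Delta_{g/2}(a)\big).$$

Let $\hat\theta$ minimize $L_{g/2}(\tilde\theta-\cdot)$ over $\Theta$. Then $L_g(\hat\theta-\theta^*)\le2L_{g/2}(\tilde\theta-\theta^*)$. Optimizing $p$ gives $P_n(g)\le4D_n$. Finally, $\Gamma(\Lambda,n\Sigma_p)\preceq\frac Tn\Gamma(\Lambda,T\Sigma_p)$ and the concavity of $\rho$ give $D_n\le D_T$.

**Lower bound.** By Sion's theorem, we may exchange $\inf_p$ and $\sup_\Lambda$ in $D_T$. So fix $g$ and $\Lambda\in\mathcal C$, and write $\Delta=\Delta_g$. We construct a suitable $p$.

Draw $\theta^*\sim\mathcal N(0,\Lambda/\beta^2)$, where $\beta^2=C\log(2MT)$. For each $i$, we have $E\exp(\beta^2\theta^{*\top}Q_i\theta^*/4)\le\sqrt2$. Let $\|\cdot\|_\Theta$ be the norm with unit ball $\Theta$. For large $C$, it follows that
$$E\big[(4+2\|\theta^*\|_\Theta)\,1\{\theta^*\notin\Theta\}\big]\le1/T .$$
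The price plus $T$ times the loss never exceeds $T(4+2\|\theta^*\|_\Theta)$. Hence, for each $\gamma\in\{1,\frac12,\dots,2^{-m}\}$, some estimator for $P_T(\gamma g)$ has Bayes value at most $P:=P_{[T]}+2$.

Let $p_\gamma$ be its policy averaged over the periods and all randomness. For a fresh context $X$, let
$$u_\gamma(X)=E\Big[\max_a\big\{|z_a^\top(\hat\theta-\theta^*)|-\gamma\Delta(a)\big\}\ \Big|\ X\Big].$$
Then $T\gamma\langle p_\gamma,\Delta\rangle\le P$ and $TE_Xu_\gamma\le P$.

The posterior is normal with covariance $\Gamma(\Lambda/\beta^2,V)\succeq\Gamma(\Lambda,V)/\beta^2$. Here $V$ is the realized Gram matrix, and $EV=T\Sigma_{p_\gamma}$. A normal variable has mean distance at least half its standard deviation from any point. By convexity in $V$,
$$\big(z_a^\top\Gamma(\Lambda,T\Sigma_{p_\gamma})z_a\big)^{1/2}\le2\beta\big(\gamma\Delta(a)+u_\gamma\big).$$

Let $p$ follow each $p_\gamma$ with probability $\gamma/2$ and play $a_g$ otherwise. Then $T\langle p,\Delta\rangle\le mP$. Put
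$$u=2^{1-m}+\sum_\gamma u_\gamma,\qquad \omega_a^2=z_a^\top\Gamma(\Lambda,T\Sigma_p)z_a .$$
Since $\Sigma_p\succeq\frac\gamma2\Sigma_{p_\gamma}$, every $\gamma$ satisfies
$$\omega_a\le2\beta\sqrt{2/\gamma}\,\big(\gamma\Delta(a)+u\big).$$

If $\Delta(a)\le u$, take $\gamma=1$ to get $\rho(\omega_a^2,\Delta(a))\le\omega_a\le6\beta u$. Otherwise, choose $\gamma$ with $\gamma\le u/\Delta(a)<2\gamma$ to get
$$\rho(\omega_a^2,\Delta(a))\le\frac{\omega_a^2}{2\Delta(a)}\le32\beta^2u .$$
Sum over $a$ and use $TE_Xu\le1+(m+1)P$. This gives $D_T\le CK\beta^2mP$. □

*Proof of Proposition 4.2.* For a large integer $r$, set
$$G=r^{12},\quad D=r^{15},\quad\eta=r^{-9},\quad\epsilon=r^{-2},\quad T=\lfloor r^{33}/10\rfloor .$$
Let $\theta=(\theta_0,\theta_1,\dots,\theta_G)$, with $|\theta_0|\le1$, $\theta_l\in\mathbb R^{2^D}$ for $l\ge1$, and $\sum_{l\ge1}\|\theta_l\|_1\le1$. A context consists of a uniform label $l\in[G]$ and independent uniform sign vectors $s_1,\dots,s_G$. Arms 1 and 2 have means $\pm\eta\sum_{l'\ge1}s_{l'}^\top\theta_{l'}$. Arm 3 has mean $(\theta_0+s_l^\top\theta_l)/2$.

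**Non-adaptive estimation.** Take $g=(-1,0,\dots,0)$. Arm 3 costs $1/2$ and the other arms are free. If arm 3 is pulled at least $T\eta$ times in expectation, the price is at least $T\eta/2$.

Otherwise, let $\theta^*$ be uniform over the $G2^D$ standard basis vectors with $\theta_0=0$. The choice of arms does not depend on $\theta^*$. So the average Kullback–Leibler divergence from the law under $\theta=0$ is at most
$$T\eta^2/2+T\eta/(8G)\le D/10 .$$
The loss $L_g(v)$ dominates the seminorm $2\eta E|\sum_{l\ge1}s_l^\top v_l|$, in which these parameters are $2\eta$-separated. Fano's inequality gives expected loss at least $\eta/2$. In both cases, the value is at least $T\eta/2\ge cr^{24}$.

**Regret.** The estimates below all hold, by Hoeffding's and Bernstein's inequalities, outside an event of probability $e^{-cr^2}$.

First pull arm 3 for $r^{22}$ periods, and let $Y$ be twice the reward. Then $EY=\theta_0$ and $E[Y^2\mid l]=\theta_0^2+\|\theta_l\|_2^2+4$. This estimates $\theta_0$ within $r^{-10}$ and each $\|\theta_l\|_2^2$ within $\epsilon^2/4$. Keep the blocks whose estimate is at least $\epsilon^2/2$. At most $2/\epsilon$ blocks are kept, and every coordinate of the other blocks is at most $\epsilon$ in size.

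For the next $Cr^{31}$ periods, pull arm 3 whenever the label is kept. Otherwise act greedily for the estimated means $(0,0,\hat\theta_0/2)$. Since $E|s_l^\top\theta_l|\le1/G$, this phase has regret at most
$$Cr^{31}\Big(\frac1{\epsilon G}+\eta+r^{-10}+\frac1G\Big)\le Cr^{22}.$$

Each kept block receives a large constant multiple of $D\epsilon^{-2}$ samples. Correlating $Y$ with the signs estimates all its coordinates within $\epsilon$. Set to zero the estimates of size at most $2\epsilon$, and those of the discarded blocks. Each coordinate error is then at most $\min\{|\theta_{lh}|,3\epsilon\}$, so the total squared error is at most $3\epsilon$.

Act greedily afterwards, using these estimates for arms 1 and 2 and $\hat\theta_0/2$ for arm 3. The regret per period is at most $C(\eta\sqrt\epsilon+r^{-10}+1/G)\le Cr^{-10}$. Thus $R_{[T]}\le Cr^{23}$, and the claim follows for large $r$. □

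*Proof of Proposition 4.3.* Both reductions divide the periods into predetermined disjoint blocks and run one given procedure on each block. The choice of that procedure depends only on policies and outputs already announced. The same is true of the abort rule and the final selection. The map (2) acts on one record at a time, using public quantities and independent noise.

In the central model, a change to one record therefore affects the input of only one block. The transcript of that block is private given the earlier transcripts. Everything announced later is post-processing that uses other records. In the local model, each user applies (2) before the original channel and sends one message. In both models the privacy parameters are unchanged, and the proof of Theorem 3.1 applies within the restricted classes. □

*Proof of Proposition 4.4.* The form of the observations enters the proof of Theorem 3.1 only through (2). For the first setting, replace $x_{ta_t}$ there by $\Psi(X_t,a_t)$ and use vector noise.

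For the second setting, replace $x_a^\top\theta$ by $\theta(X,a)$ throughout. Finite dimension was used only to show that $W$ is closed and that $\Theta$ has a countable dense subset. Both facts hold by assumption. □
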